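# How Complex Must the Data Be? An Obstruction Theorem for the Discovery of Complete Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Glymour showed that, without background knowledge, a reliably inferred theory can be only slightly more complex than the data. We ask when knowledge about which objects may be related permits the *complete* first-order theory of the world to be inferred from $\Pi_n$ data. We answer this for every $n$ and every such body of knowledge that is closed under subgraphs, whether or not it is first-order. Success is possible exactly when the knowledge excludes an explicit family of countable forests. When it is impossible, a single $\Pi_{n+2}$ hypothesis and two possible worlds already defeat every theorist. Universal data suffice if each object is related to finitely many others, but no level suffices if one exception is allowed. The proof also determines exactly where the quantifier alternation hierarchy collapses on each subgraph-closed class of finite graphs. For tree rank $d$, it replaces the known bound $3d-1$ by the optimal bound $d+1$.

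## 1. Introduction: Artifacts and Cells

In their study of quantified evidence, Kelly and Glymour [13] contrast artifacts with cells. A teacher can list the parts of an arch and add that there are no others. This assurance, the "closed world hypothesis" of artificial intelligence, is a universal formula. An object like a cell may have parts without end, and then no such assurance arrives. Kelly and Glymour suggest that a world containing both kinds of object might be described by data with mixed quantifiers.

Their hierarchy theorem concerns a theorist with no background knowledge. Suppose instead that the theorist knows something about how objects can be connected. **What is the least complexity of data from which the whole first-order truth can be reliably inferred?**

If each object is related to finitely many others, closed world assurances turn out to be enough, although they are only $\Pi_1$. If just one object may be related to infinitely many others, then $\Pi_n$ data fail for every $n$. Each intermediate level also occurs.

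One configuration accounts for all the failures: an object with infinitely many branches, accompanied by finite objects that imitate it more and more closely. The depth to which the imitation can be carried is what determines the complexity of the data required.

## 2. Quantified Data and Background Knowledge

Solvable inductive problems have been characterized in logical terms. Osherson and Weinstein [14] use locking conditions. Osherson, Stob and Weinstein [15] treat first-order background theories, Kelly [12] develops the connection with quantifier and Borel complexity, and Bazhenov, Fokina and San Mauro [1] characterize the learning of isomorphism types by infinitary $\Sigma_2$ sentences. These results reduce learning to a question about definability. They leave that question to be settled for each class of worlds.

The closest structural result comes from finite model theory. Chandra and Harel [3] proved that the alternation hierarchy is strict on finite structures, while Chen and Flum [5] studied its collapse under bounded tree-depth. Gajarský, Pilipczuk, Sokołowski, Stamoulis and Toruńczyk [9] proved that it collapses on a subgraph-closed class of finite graphs exactly when the class has bounded *tree rank*. For tree rank $d$ they obtain alternation rank at most $3d-1$ ([9], Theorem 6.1).

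Tree rank does not answer our question. The locally finite graphs and the graphs with at most one vertex of infinite degree have the same finite subgraphs, yet they pose very different inductive problems. We do borrow the inductive scheme of [9], which is to pass to a neighborhood, delete finitely many points, and repeat. Here it must be carried out without uniform bounds, and at a cost of exactly one quantifier block per step.

## 3. Formal Preliminaries

### 3.1. Languages

Let $L$ have identity and finitely many predicates, at least one of arity two or more, and no function symbols or constants. The classes $\Sigma_n$ and $\Pi_n$ allow free variables and are closed under logical equivalence. We write $\overline\Pi_n$ for the closed $\Pi_n$ formulas and $B\Sigma_n$ for the Boolean combinations of $\Sigma_n$ formulas.

The *rank* of a formula is its quantifier depth, and $\equiv_q$ denotes agreement on formulas of rank at most $q$. Write $U^k\to U$ if, for each $q$, we have $U^k\equiv_q U$ for all large $k$. Write $M\prec_n N$ if $M$ is a substructure of $N$ and they agree on all $\Sigma_n$ formulas with parameters in $M$. As usual, $\prec$ denotes elementary inclusion.

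### 3.2. Data and Identification

We use the paradigm of [13]. A *world* is a countable $L$-structure. An *$E$-environment* for $M$ enumerates the formulas of $E$ that are true under some assignment of the variables onto $M$. A *theorist* is a function, not necessarily computable, from finite data sequences to sets of sentences.

$AE(E,H,K)$ says that some theorist has the following property. For each $M\in K$, each $E$-environment for $M$, and each $h\in H$, all but finitely many conjectures entail $h$ if $M\models h$, and all but finitely many fail to entail $h$ otherwise. Hypotheses are read as universally closed.

The theorists constructed below conjecture finite sets. By Craig's trick, these can be replaced by decidable axiomatizations of their $H$-consequences, as [13] requires.

### 3.3. Monotone Problems

The *Gaifman graph* $G(M)$ joins two distinct elements when they occur together in a tuple of some relation. Adjacency is $\Sigma_1$. One graph *contains* another if it has a subgraph, not necessarily induced, isomorphic to it.

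A class $\mathcal G$ of countable graphs is *monotone* if it is closed under isomorphism and subgraphs. It determines the *monotone problem*
$$K(\mathcal G)=\{M: G(M)\in\mathcal G\}.$$
No definability or countability assumption is made about the class $\mathcal G$.

We regard a graph as a world by fixing a polyadic predicate $Q$, letting it hold just of the tuples $(x,y,\dots,y)$ with $xy$ an edge, and leaving the other predicates empty. All our counterexamples have this form, so the results also hold if the worlds are just the graphs in $\mathcal G$.

### 3.4. Obstructions

Given rooted trees $U_i$ and $\ell\ge1$, form $\langle U_1,U_2,\dots\rangle_\ell$ by joining a new root to the root of each $U_i$ by a separate path of length $\ell$.

A *pattern* is a finite sequence $\pi$ of positive integers, and its *height* is its length. Write $\pi\ell$ for $\pi$ followed by $\ell$. For $k\ge 1$ define:

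- $T^k_\emptyset$ and $C_\emptyset$ are a single edge, rooted at one end.
- $T^k_{\pi\ell}=\langle T^k_\pi,\dots,T^k_\pi\rangle_\ell$, with $k$ branches.
- $C_{\pi\ell}=\langle T^1_\pi,T^2_\pi,T^3_\pi,\dots\rangle_\ell$.
- $F_\pi=T^1_\pi\sqcup T^2_\pi\sqcup\cdots$.
- $O_\pi=C_\pi\sqcup F_\pi$.

We call $O_\pi$ an *obstruction* of the same height as $\pi$. Here $C_\pi$ is the cell and $F_\pi$ supplies its imitators. Note that $C_\pi$ contains every $T^k_\pi$.

The obstruction of height 0 is an infinite matching. The simplest one of height 1 consists of spiders with legs of length two, one with $k$ legs for each $k=1,2,\dots,\omega$. Every obstruction of positive height has exactly one vertex of infinite degree.

## 4. Basic Relations

Say that $M$ is the *sum* of substructures $M_i$ over a tuple $\bar c$ if they cover $M$, all contain $\bar c$, are otherwise disjoint, and each tuple in a relation lies within one of them. Let $N$ be a sum of structures $N_i$ over $\bar c'$. The next three facts are standard.

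**L1.** If $(M_i,\bar c,\bar a_i)\equiv_q(N_i,\bar c',\bar b_i)$ for each $i$, then $(M,\bar c,\bar a)\equiv_q(N,\bar c',\bar b)$, where $\bar a,\bar b$ collect the finitely many parameters.

**L2.** If $\bar c=\bar c'$ and $M_i\prec_n N_i$ for each $i$, then $M\prec_n N$.

**L3.** If each $\equiv_q$ class of summands, with $\bar c$ or $\bar c'$ named, occurs equally often in the two sums or at least $q$ times in both, then $(M,\bar c)\equiv_q(N,\bar c')$, for $q\ge1$.

*Proof:* Play the Ehrenfeucht game separately in each summand. For L2, use the game in which Spoiler chooses $n$ tuples of bounded length from alternate sides. For L3, pair each newly visited summand with an unvisited equivalent one. □

These facts apply to disjoint unions. They also apply to $\langle U_1,U_2,\dots\rangle_\ell$, which is a sum of branches over the root, each branch being the sum of a path and some $U_i$.

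Call $\pi$ *abundant* in a graph $G$ if $G-S$ contains $T^k_\pi$ for every $k$ and every finite $S$. Equivalently, $G$ contains $k$ disjoint copies of $T^k_\pi$ for every $k$. So abundance in $G(M)$ is expressed by a set of $\Sigma_1$ sentences.

**L4.** If $\pi$ has positive height and is abundant in $G$, and $G$ contains $C_\pi$, then $G$ contains $O_\pi$.

*Proof:* Reserve the root of $C_\pi$. At step $k$, first choose a branch of $C_\pi$ with index at least $k$ that avoids all earlier choices except at the root. Then choose a copy of $T^k_\pi$ avoiding everything chosen so far. Each step has only finitely many vertices to avoid. Finally, trim the branches to size. □

The next fact is an infinite counterpart of Lemma 4.3 of [9].

**L5.** If every vertex of $G$ is within distance $r$ of a vertex $a$, and $\pi$ is abundant in $G$, then $G$ contains $C_{\pi\ell}$ for some $1\le\ell\le r$.

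*Proof:* Choose disjoint copies $U_k$ of $T^k_\pi$, with roots $u_k$. If $\pi$ is empty, take $u_k$ to be an end of the edge nearest to $a$.

In a shortest-path spanning tree rooted at $a$, choose a deepest vertex $v$ having infinitely many $u_k$ as descendants. Each child of $v$ accounts for only finitely many of them. Hence, for infinitely many $k$, there are descending paths $P_k$ from $v$ to $u_k$ that meet only at $v$. We may suppose they have a common length $\ell$, with $1\le\ell\le r$, and that $k>\ell$.

If $\pi$ is empty, $P_k$ meets $U_k$ only at $u_k$, by the choice of $u_k$. Otherwise we secure this by removing at most $\ell$ branches from $U_k$, and what remains contains $T^{k-\ell}_\pi$ with the same root.

The sets $(P_k\cup U_k)-v$ are finite, and each vertex lies in at most two of them. So infinitely many are pairwise disjoint. Together with $v$, these contain $C_{\pi\ell}$. □

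## 5. Two Tests for Identifiability

The following tests adapt the methods of Osherson and Weinstein [14], including the locking argument of Blum and Blum [2]. We prove the versions needed here.

An *$n$-cover* for $\varphi(\bar x)$ over $K$ is a countable family of sets $\Gamma(\bar x,\bar y)$ of $\Pi_{n+1}$ formulas, each set in finitely many free variables, such that:

- each tuple $\bar a$ in a world of $K$ extends to a realization of some $\Gamma$ in the family; and
- for each $\Gamma$, the formula $\varphi(\bar x)$ has the same truth value at all realizations of $\Gamma$ in worlds of $K$.

**Proposition 1:** If every formula has an $n$-cover over $K$, then $AE(\Pi_n,L,K)$. Moreover, $M\prec_{n+1}N$ implies $M\prec N$ for $M,N\in K$.

*Proof:* Given a sentence $s$, enumerate all results of substituting variables into members of its cover. Guess the truth value belonging to the first one consistent with the data, if there is one.

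Some entry is true under the environment's assignment, and it is never refuted. A false entry contains a false formula $\forall\bar w\,\psi$ with $\psi\in\Sigma_n$. Since the assignment is onto, a $\Pi_n$ counterexample eventually appears. Thus the guesses converge to the truth value of $s$.

To assemble these guesses, list all sentences $s_0,s_1,\dots$, and negate those currently guessed false. At stage $t$, conjecture the longest consistent initial segment of length at most $t$. Eventually the guesses through $s_i$ are correct. From then on the conjecture includes them and is consistent, so it entails $s_i$ exactly when $s_i$ is true.

For the last assertion, a realization of $\Gamma$ in $M$ remains one in $N$. □

**Proposition 2:** Suppose $M\prec_{n+1}N$, and the sentence $h$ is true in $M$ and false in $N$. Then $AE(\Pi_n\cup\overline\Pi_{n+1},\{h\},\{M,N\})$ fails.

*Proof:* Suppose $\theta$ succeeds in $M$. A *situation* is a finite partial assignment $g$ in $M$ together with a finite data sequence $\sigma$ that is defined and true under $g$.

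There is a situation $(\sigma,g)$ on all of whose extensions $\theta$'s conjecture entails $h$. Otherwise, alternate two kinds of extension. The first makes the conjecture fail to entail $h$. The second, at step $i$, assigns the $i$th variable, names the $i$th element of $M$ (if any), and appends those of the first $i$ evidence formulas that are now defined and true. The limit is an environment for $M$ on which $\theta$ fails.

Extend $g$ to an assignment onto $N$. Since $\sigma$ remains true, there is an environment for $N$, under this assignment, beginning with $\sigma$. Take any initial segment $\sigma\tau$. Conjoin its $\Pi_n$ formulas and existentially quantify the variables outside the domain of $g$. The result is $\Sigma_{n+1}$, so it holds in $M$. The closed $\Pi_{n+1}$ formulas in $\tau$ also hold in $M$. Thus $\sigma\tau$ belongs to a situation extending $(\sigma,g)$, and $\theta$ goes on entailing $h$ forever. □

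## 6. Quantified Data and Monotone Knowledge: The Obstruction Theorem

**Obstruction Theorem:** Let $\mathcal G$ be monotone, let $K=K(\mathcal G)$, and let $n\ge0$. The following are equivalent.

1. $AE(\Pi_n,L,K)$.
2. $AE(\Pi_n\cup\overline\Pi_{n+1},\Pi_{n+2},\{M,N\})$ for all $M,N\in K$.
3. For all $M,N\in K$, if $M\prec_{n+1}N$ then $M\prec N$.
4. No obstruction of height $n$ belongs to $\mathcal G$.

We derive this from a positive and a negative theorem.

**Theorem 1:** If no obstruction of height $n$ belongs to the monotone class $\mathcal G$, then every formula has an $n$-cover over $K(\mathcal G)$.

The idea is that, in the absence of cells, every true local statement has a $\Sigma_{n+1}$ witness. If a cell is present, its imitators must be scarce. Finitely many points then meet all the large imitators, and so meet all cells of that pattern. The theorist guesses these points and treats them as parameters.

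*Proof of Theorem 1:* We need some notation and two lemmas.

Given a nonempty tuple $\bar c$ in $M$, measure distances $d$ in $G(M)-\bar c$. Let $N_r(\bar a)$ be the substructure consisting of $\bar c$ and the elements within distance $r$ of $\bar a$, with $\bar c,\bar a$ named. With variables $\bar z$ standing for $\bar c$, the relation $d(x,y)\le r$ has a $\Sigma_1$ definition whose rank does not depend on the length of $\bar z$.

A *$p$-basic* formula has the form
$$\lambda(\bar z)=\exists x_1\cdots x_m\Big[\bigwedge_i x_i\notin\bar z\ \wedge\ \bigwedge_{i<j}d(x_i,x_j)>t\ \wedge\ \bigwedge_i\psi^{N_r(x_i)}(\bar z,x_i)\Big],$$
where $m,t,r$ and the rank of $\psi$ are at most $p$. The superscript restricts the quantifiers to $N_r(x_i)$. For fixed $\bar z$ there are finitely many $p$-basic formulas up to equivalence.

The first lemma is Gaifman's theorem [8], with a bound independent of the number of parameters. We adapt the game proof in [6] to make that independence explicit. For much finer control of ranks, see [11].

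**Lemma 1:** For each $q$ there is a $p$ such that, for tuples $\bar c$ in $M$ and $\bar c'$ in $M'$ of any common positive length, agreement on atomic and $p$-basic formulas implies $(M,\bar c)\equiv_q(M',\bar c')$.

*Proof of lemma:* Put $r_0=p_0=0$ and $r_{j+1}=7r_j+4$. With $j$ rounds left, Duplicator maintains
$$N_{r_j}(\bar a)\equiv_{p_j}N_{r_j}(\bar b),$$
where $\bar a,\bar b$ are the moves so far outside $\bar c,\bar c'$. Atomic agreement gives this at the start, and at the end it gives a win.

Suppose $j+1$ rounds remain. Put $r=r_j$ and $D=2r+1$, and let *type* mean $\equiv_{p_j}$ class. Since $3D+r<r_{j+1}$, the structure $N_{r_{j+1}}(\bar a)$ correctly computes:

- distances up to $3D$ from $\bar a$;
- the $r$-neighborhoods of elements within $3D$ of $\bar a$;
- distances up to $2D$ between elements within $D$ of $\bar a$.

The statements about these used below have rank bounded in terms of $q,r,p_j$ and $L$. Let $p_{j+1}\ge p_j$ be such a bound, so that they transfer to $\bar b$.

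A move in $\bar c$ is answered in $\bar c'$, and the type of $N_r(\bar a)$ transfers. Otherwise suppose, by symmetry, that Spoiler plays $a$ in $M$.

Case 1: $d(a,\bar a)\le3D$. Transfer the statement that some $x$ within $3D$ of $\bar a$ gives $N_r(\bar a x)$ the type of $N_r(\bar a a)$. Answer with a witness.

Case 2: $d(a,\bar a)>3D$. Call $x$ *good* if $N_r(x)$ has the type of $N_r(a)$. Let $e$ be the greatest number of good elements that lie within $D$ of $\bar a$ and are pairwise more than $2D$ apart. Then $e\le|\bar a|<q$, and $\bar b$ has the same number $e$.

Adding $a$ gives $e+1$ good elements pairwise more than $2D$ apart. This is a basic statement, so it also holds in $M'$. One of the witnesses there, say $b$, lies more than $D$ from $\bar b$. Now $N_r(\bar a a)$ is the sum of $N_r(\bar a)$ and $N_r(a)$ over $\bar c$, and likewise for $\bar b b$. L1 gives the invariant.

It suffices to take $p=\max(q,r_q,p_q)$. □

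Let $P(n,R)$ be the finite set of patterns of height $n$ with entries at most $R$. Let $\mathrm{Thin}_{n,R,k}(\bar z)$ be the $\Pi_1$ formula saying that the Gaifman graph minus $\bar z$ contains no $T^k_\pi$ with $\pi\in P(n,R)$. A *certificate* for $\lambda(\bar c)$ is a formula that is true of $\bar c$ and logically entails $\lambda$.

**Lemma 2:** The following hold, with $R$ independent of the length of the nonempty tuples $\bar z$ and $\bar c$.

$(A_n)$, for $n\ge0$. For each $q$ there is an $R$ such that, for every $k$ and every $\varphi(\bar z)$ of rank at most $q$, some $\beta(\bar z)\in B\Sigma_{n+1}$ satisfies
$$\models\mathrm{Thin}_{n,R,k}(\bar z)\to(\varphi\leftrightarrow\beta).$$

$(B_n)$, for $n\ge1$. For each $p$ there is an $R$ such that, if $G(M)-\bar c$ contains no $C_\pi$ with $\pi\in P(n,R)$, then each $p$-basic formula true of $\bar c$ has a $\Sigma_{n+1}$ certificate.

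*Proof of lemma:*

*$(A_0)$.* Thinness says that no edges remain outside $\bar c$. The world is then a sum over $\bar c$ in which each summand adds at most one point. By L3, the truth of $\varphi(\bar c)$ depends only on the atomic type of $\bar c$ and the number, counted up to $q$, of points of each atomic type over $\bar c$. This information is $B\Sigma_1$.

*$(A_{n-1})$ implies $(B_n)$.* Obtain $R'$ from $(A_{n-1})$ for rank $p$, and put $R=\max(R',p)$. Let $a$ be one of the witnesses for a true $p$-basic formula $\lambda(\bar c)$. Thus $X=N_r(a)$ satisfies $\psi(\bar c,a)$.

Every vertex of $G(X)-\bar c$ is within $r$ of $a$ in that graph, because a tuple witnessing an edge on a shortest path from $a$ lies wholly in $X$. Also, $G(X)-\bar c$ is a subgraph of $G(M)-\bar c$. By L5 and the hypothesis, no pattern in $P(n-1,R')$ is abundant in it. Hence, for some $k$ and some finite tuple $\bar b$ in $X$,
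$$X\models\mathrm{Thin}_{n-1,R',k}(\bar c,a,\bar b).$$
Regard $\psi$ as a formula in $\bar z,x,\bar y$, and apply $(A_{n-1})$ to obtain $\beta\in B\Sigma_n$. This is where we need $R'$ to be independent of tuple length. The formula
$$\chi(\bar z,x)=\exists\bar y\,[\mathrm{Thin}_{n-1,R',k}(\bar z,x,\bar y)\wedge\beta(\bar z,x,\bar y)]$$
is $\Sigma_{n+1}$, holds of $\bar c,a$ in $X$, and logically entails $\psi$.

Restricting quantifiers to a set with a $\Sigma_1$ definition $\delta$ preserves $\Sigma_{n+1}$. Indeed, in both $\exists y(\delta\wedge\cdots)$ and $\forall y(\neg\delta\vee\cdots)$, the new quantifiers merge with the existing block. So $\chi^{N_r(x)}$ is $\Sigma_{n+1}$.

Do this for each witness, and replace each conjunct $\psi^{N_r(x_i)}$ of $\lambda$ by the corresponding $\chi_i^{N_r(x_i)}$. The distance conjuncts are $\Pi_1$ and $n\ge1$, so the result is a $\Sigma_{n+1}$ certificate.

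*$(B_n)$ implies $(A_n)$.* Take $p$ from Lemma 1 and $R$ from $(B_n)$. Since $C_\pi$ contains $T^k_\pi$, thinness implies the hypothesis of $(B_n)$. So, given $\mathrm{Thin}_{n,R,k}$, each $p$-basic formula is equivalent to the disjunction of the $\Sigma_{n+1}$ formulas that entail it. By compactness and Löwenheim–Skolem, a finite disjunction suffices. By Lemma 1, $\varphi$ is a Boolean combination of atomic and $p$-basic formulas. □

*Proof of theorem resumed:* Fix $\varphi(\bar x)$ of rank $q$, a world $M\in K(\mathcal G)$, and a tuple $\bar a$.

Case 1: $n=0$. A maximal matching in $G(M)$ is finite, and its vertices meet every edge. Extend $\bar a$ to a nonempty $\bar c$ that includes them. By $(A_0)$, whichever of $\varphi,\neg\varphi$ is true has a $\Sigma_2$ certificate at $\bar c$. Removing its initial existential quantifiers leaves a $\Pi_1$ formula. The countably many formulas so obtained, taken as singletons, form a 0-cover.

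Case 2: $n\ge1$. Take $p$ from Lemma 1 and $R$ from $(B_n)$. Let $P$ consist of the patterns in $P(n,R)$ that are abundant in $G(M)$. Choose $k$ and a nonempty extension $\bar c$ of $\bar a$ such that $G(M)-\bar c$ contains no $T^k_\pi$ with $\pi\in P(n,R)-P$. Let $\Gamma$ consist of:

- (a) the $\Sigma_1$ sentences expressing abundance of each $\pi\in P$;
- (b) the $\Pi_1$ formula saying that no $T^k_\pi$ with $\pi\in P(n,R)-P$ avoids $\bar z$;
- (c) the atomic type of $\bar c$;
- (d) for each $p$-basic formula true of $\bar c$, a $\Sigma_{n+1}$ certificate, with its initial existential quantifiers removed and their variables made fresh;
- (e) for each $p$-basic formula false of $\bar c$, the negations of all $\Sigma_{n+1}$ formulas in $\bar z$ that entail it.

All these formulas are $\Pi_{n+1}$, and an extension of $\bar c$ realizes them. Each such $\Gamma$ is specified by finitely many numbers and formulas, so only countably many arise.

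Suppose $\Gamma$ is realized in $M'\in K(\mathcal G)$, with $\bar c'$ for $\bar z$. If $\pi\in P$, then $G(M')$ contains no $C_\pi$, by (a), L4 and the absence of obstructions. For the other $\pi\in P(n,R)$, (b) excludes $C_\pi$ from $G(M')-\bar c'$. So $(B_n)$ applies to $(M',\bar c')$.

By (e), every $p$-basic formula true of $\bar c'$ is therefore true of $\bar c$. The converse follows from (d). By (c) and Lemma 1, the two tuples agree on $\varphi$. Thus the sets $\Gamma$ form an $n$-cover. □

**Theorem 2:** For each pattern $\pi$ of height $n$ there are subgraphs $M,N$ of $O_\pi$ and a $\Sigma_{n+2}$ sentence $s$ such that
$$M\prec_{n+1}N,\qquad M\models\neg s,\qquad N\models s.$$
Moreover, there are finite subgraphs $M^k,N^k$ of $F_\pi$ with $M^k\to M$ and $N^k\to N$.

The proof combines alternating trees, in the manner of Chandra and Harel [3], with Keisler's sandwich argument [4]. Using finite approximations below the root keeps the construction inside $O_\pi$.

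*Proof of Theorem 2:* We begin with a lemma.

**Lemma 3:** Let $X\prec_hY$ be rooted trees with the same root, and let $Y^k\to Y$. Then
$$\bigsqcup_kY^k\ \prec_{h+1}\ X\sqcup\bigsqcup_kY^k,\qquad \langle Y^1,Y^2,\dots\rangle_\ell\ \prec_{h+1}\ \langle X,Y^1,Y^2,\dots\rangle_\ell.$$

*Proof of lemma:* Write either assertion as $W\prec_{h+1}W+X$.

First, $W\prec W+Y$. Given $q$ and parameters in $W$, choose $j$ so that every $Y^k$ with $k\ge j$ is $\equiv_q Y$ and lies in a summand with no parameters, apart from a common root. Match $Y$ with $Y^j$, each such $Y^k$ with $Y^{k+1}$, and the other summands with themselves. Then apply L1.

Next, $W+X\prec_hW+Y$ by L2. So a $\Sigma_{h+1}$ formula with parameters in $W$ that holds in $W+X$ holds in $W+Y$, and hence in $W$. Applying this to $\Sigma_h$ formulas and their negations gives $W\prec_hW+X$. Therefore $\Sigma_{h+1}$ formulas also pass from $W$ to $W+X$. □

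*Proof of theorem resumed:* Let $\pi=(\ell_1,\dots,\ell_n)$. Let $X_0=X_0^k$ be a single vertex, and let $Y_0=Y_0^k$ be an edge rooted at that vertex. With $\ell=\ell_{h+1}$, define
$$\begin{aligned}
X_{h+1}&=\langle Y_h^1,Y_h^2,\dots\rangle_\ell, & X_{h+1}^k&=\langle Y_h^1,\dots,Y_h^{k+1}\rangle_\ell,\\
Y_{h+1}&=\langle X_h,Y_h^1,Y_h^2,\dots\rangle_\ell, & Y_{h+1}^k&=\langle X_h^k,Y_h^1,\dots,Y_h^{k+1}\rangle_\ell.
\end{aligned}$$

By induction, $X_h^k\to X_h$ and $Y_h^k\to Y_h$. To see this, note that there are finitely many $\equiv_q$ classes. A long enough initial part of $Y^1_h,Y^2_h,\dots$ therefore includes, from each class, either all its occurrences or at least $q$ of them. Now use L3 and L1. A second induction, using Lemma 3, gives $X_h\prec_hY_h$.

Put
$$M=\bigsqcup_kY_n^k,\qquad N=X_n\sqcup M.$$
Lemma 3 gives $M\prec_{n+1}N$. Each finite tree $X_h^k$ or $Y_h^k$ embeds, root to root, in $T^j_{(\ell_1,\dots,\ell_h)}$ for all large $j$. Hence $F_\pi$ contains $M$, and $C_\pi$ contains $X_n$. The required finite approximations are $M^k=\bigsqcup_{j\le k}Y_n^j$ and $N^k=X_n^k\sqcup M^k$.

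It remains to define $s$. Let $\alpha_0(x,x')$ say that $x$ has no neighbor other than $x'$. With $\ell=\ell_{h+1}$, let $\alpha_{h+1}(x,x')$ say:

> for every path of distinct vertices $x=y_0,y_1,\dots,y_\ell$ with $y_1\ne x'$, the formula $\alpha_h(y_\ell,y_{\ell-1})$ fails.

Then $\alpha_h$ is $\Pi_{h+1}$. Evaluate it at the root $x$ of one of the constituent trees, taking $x'$ to be the parent of $x$, or $x$ itself if there is none. By induction, it holds for $X_h$ and $X_h^k$ and fails for $Y_h^k$.

Put $D=1+\ell_1+\dots+\ell_n$ and
$$s=\exists x\,[\text{no path of length }D+1\text{ begins at }x\ \wedge\ \alpha_n(x,x)].$$
This sentence is $\Sigma_{n+2}$. If $n=0$, it says that there is an isolated vertex, which holds in $N$ and fails in $M$. If $n\ge1$, each component of $N$ has depth $D$, attained in at least two branches of its root. So the first conjunct holds exactly at the roots, and the root of $X_n$ is the only witness. Again $s$ holds in $N$ and fails in $M$. □

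*Proof of the Obstruction Theorem:* By Theorem 1 and Proposition 1, (4) implies (1) and (3). Ignoring the extra data shows that (1) implies (2). If (4) fails, the worlds of Theorem 2 belong to $K$. They refute (3) directly, and they refute (2) by Proposition 2 with $h=\neg s$. □

Let $\delta(\mathcal G)$ be the least $n$ such that $AE(\Pi_n,L,K(\mathcal G))$, or $\infty$ if there is none.

- **Cor. 1:** For the locally finite graphs, $\delta=1$.
- **Cor. 2:** For the forests with at most one vertex of infinite degree, $\delta=\infty$.
- **Cor. 3:** For the graphs whose finite subgraphs have pathwidth at most $w$, $\delta=w$.
- **Cor. 4:** For each $n$ there is a greatest monotone problem $K$ with $AE(\Pi_n,L,K)$.
- **Cor. 5:** For a monotone problem $K$, if $AE(\Pi_n,\Pi_{n+2},K)$ then $AE(\Pi_n,L,K)$.

*Proof:* The first class includes only the obstruction of height 0, and the second includes them all.

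For Cor. 3, an edge has pathwidth 1. A tree has pathwidth at least $w+1$ if deleting some vertex leaves three components of pathwidth at least $w\ge1$ [7]. So $T^3_\pi$ has pathwidth at least $n+1$ when $\pi$ has height $n$. When $\pi=(1,\dots,1)$, the root-to-leaf paths, taken in order, give a path decomposition of $T^k_\pi$ of width $n+1$. Thus an obstruction of height $n$ is present exactly when $n<w$.

For Cor. 4, take all graphs that contain no obstruction of height $n$. For Cor. 5, the hypothesis implies (2). □

### 6.1. Discussion

Cor. 1 needs only a small part of the universal data. Let $W$ consist of the literals and the closed world assurances "every neighbor of $x$ is among $x_1,\dots,x_m$." These cover every relation into which $x$ enters, rather than only its parts.

**Proposition 3:** $AE(W,L,K)$, where $K$ is the class of locally finite worlds.

*Proof:* Fix a variable $z$. If a $p$-basic formula $\lambda(z)$ is true, then finitely many literals and assurances completely describe the balls of radius $p$ about its witnesses in $G(M)$, and their relations to $z$. So the data eventually entail it. Guess an atomic or basic formula in $z$ to be true exactly when the data entail it. These guesses converge correctly, and by Lemma 1 finitely many of them settle any given sentence. Assemble the guesses as in Proposition 1. □

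Gaifman locality has been used for a different learning problem, over finite structures of small degree, by Grohe and Ritzert [10].

Kelly and Glymour's positive theorem says that $\Pi_n$ data always yield the $\Pi_{n+1}$ theory. By Cor. 5, monotone knowledge that gains one more level gains every level. They also construct a problem in which closed universal laws are an indispensable addition to the data. Condition (2) shows that adding closed $\Pi_{n+1}$ laws to $\Pi_n$ data never has this effect for the complete theory over a monotone problem.

The reduction to two worlds depends on monotonicity. The finite linear orders together with $\omega$ form a class closed under substructures. Any two of these worlds can be told apart from quantifier-free data, but the usual locking argument shows that no theorist can decide over the whole class whether there is a last element.

## 7. Finite Worlds and the Collapse of Quantifiers

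The same lemmas locate the collapse whose existence was established in [9].

**Theorem 3:** Let $\mathcal C$ be a monotone class of finite graphs, and let $n\ge0$. The following are equivalent.

1. Every formula is equivalent over $K(\mathcal C)$ to a $B\Sigma_{n+1}$ formula.
2. Every sentence is equivalent over $K(\mathcal C)$ to a $\Sigma_{n+2}$ sentence.
3. For each pattern $\pi$ of height $n$, some finite subgraph of $F_\pi$ is missing from $\mathcal C$.

*Proof:* Clearly (1) implies (2).

Suppose (3) fails for $\pi$, and take $M,N,s$ from Theorem 2. If $\neg s$ were equivalent over $K(\mathcal C)$ to a $\Sigma_{n+2}$ sentence, the equivalence would hold in all $M^k,N^k$, and hence in $M,N$. But $\Sigma_{n+2}$ sentences pass upward along $M\prec_{n+1}N$, while $\neg s$ does not. So (2) fails.

Assume (3). Let $T$ be the universal theory saying that all finite subgraphs of the Gaifman graph belong to $\mathcal C$. Given $\varphi(\bar x)$, take $R$ from $(A_n)$. For some $k$, no model of $T$ contains $k$ disjoint copies of $T^k_\pi$, for any $\pi\in P(n,R)$. Taking a maximal disjoint family of copies for each such $\pi$ gives a set of bounded size that meets all the copies.

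So, for a long enough tuple $\bar y$, $(A_n)$ provides $\beta\in B\Sigma_{n+1}$ such that $\varphi$ is equivalent under $T$ to each of
$$\exists\bar y\,[\mathrm{Thin}_{n,R,k}(\bar x,\bar y)\wedge\beta],\qquad\forall\bar y\,[\mathrm{Thin}_{n,R,k}(\bar x,\bar y)\to\beta].$$
Thus $\varphi$ and $\neg\varphi$ both have $\Pi_{n+2}$ equivalents under $T$.

We finish with the classical chain argument [4]. Suppose two models $(M,\bar a),(N,\bar b)$ of $T$ agree on $\Sigma_{n+1}$ formulas but disagree on $\varphi$. Build a chain $M_0\prec_nM_1\prec_n\cdots$ in which $(M_i,\bar a)$ is alternately elementarily equivalent to $(M,\bar a)$ and to $(N,\bar b)$. Compactness permits each step, since a finite part of the $\Pi_n$ diagram of $M_i$ becomes a $\Sigma_{n+1}$ formula about $\bar a$ when the other parameters are quantified.

The union is a $\prec_n$ extension of every $M_i$, so it satisfies each $\Pi_{n+2}$ formula about $\bar a$ that holds in infinitely many $M_i$. It therefore satisfies $T$, $\varphi(\bar a)$ and $\neg\varphi(\bar a)$, which is impossible. Hence the $\Sigma_{n+1}$ formulas determine $\varphi$ under $T$, and compactness gives (1). □

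The *tree rank* of a class [9] is the greatest $d$ for which there is an $r$ such that, for every $k$, some member contains the complete $k$-ary tree with $d$ levels, with each edge subdivided at most $r$ times.

**Cor. 6:** On a class of finite graphs of tree rank $d$, every formula is equivalent to a $B\Sigma_{d+1}$ formula. For each $d\ge1$ there is such a class on which some sentence has no $\Sigma_{d+1}$ equivalent.

*Proof:* Closing under subgraphs does not change tree rank. If $\pi$ has height $d$, then $T^k_\pi$ contains a boundedly subdivided $k$-ary tree with $d+1$ levels. It is therefore missing for large $k$, and Theorem 3 applies with $n=d$.

For the second assertion, take the finite subgraphs of $F_\pi$, where $\pi=(1,\dots,1)$ has height $d-1$. They include all complete $k$-ary trees with $d$ levels. In $F_\pi$ the vertices of degree at least 3 occupy only $d-1$ levels, whereas a subdivided ternary tree with $d+1$ levels would put $d$ of them on one descending path. So the tree rank is $d$, and condition (3) fails for $n=d-1$. □

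## 8. Open Questions

The theorists above use consistency tests that need not be computable. It remains to be seen whether a computable theorist can converge to the complete theory over the greatest problem of Cor. 4.

Background knowledge closed only under substructures can impose orderings, and the example in Section 6.1 shows that pairs of worlds no longer account for all failures. Is there still an explicit family of obstructions at each level?

Finally, our data may mention arbitrarily many objects at once. One could ask, for each monotone problem, how many free variables the quantified data must have.

## 9. Conclusion

For a monotone problem, the quantifier complexity of the data needed to discover the complete truth is the least height at which the background knowledge rules out all obstructions. Below that level, two worlds and one hypothesis defeat every method. At that level, a single theorist succeeds on hypotheses of every complexity, even when those hypotheses admit no reduction in their quantifiers.
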